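\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,url}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}

\def\RR{\mathbb{R}}
\def\NP{\mathcal{NP}}
\newcommand{\iv}[2]{[\![#1,#2]\!]}

\begin{document}

\title[An angle threshold for $p$-dispersion in a 2D PF]{A sharp angle threshold for Max-Sum $p$-dispersion in a planar Pareto Front, for exponents below three other than one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Selecting $p$ dispersed points of a two-dimensional (2D) Pareto Front (PF) is known to be polynomial for three variants that involve only neighboring points. This paper considers the variants that involve all pairs, with the Euclidean distance. Max-Sum $p$-dispersion adds up the distances raised to a fixed rational power $\alpha$; exponents $\alpha\leqslant 0$ stand for minimum logarithmic and Riesz energies. Let $\Theta\in(0,\pi/2]$ be a fixed bound on the angle between any two trade-off directions of the PF. For every $\alpha<3$ with $\alpha\neq1$, the problem is proven polynomial if $(2-\alpha)\cos^2\Theta\geqslant1$ and $\NP$-hard otherwise. In convex or concave PFs, it is polynomial for $\alpha\leqslant1$ and $\NP$-hard for $1<\alpha<3$. The algorithm is exact in real arithmetic and reaches any additive precision in the bit model. The reductions use exponentially small gaps. Lastly, for $\alpha=1$, Max-min-Sum $p$-dispersion is $\NP$-hard in a 2D PF, and Max-Sum-min $p$-dispersion is strongly $\NP$-hard in the plane and in a 3D PF.
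\end{abstract}

\maketitle

\section{Introduction}

A multi-objective optimization problem usually has far more non-dominated solutions than a decision maker can examine or a meta-heuristic can store. One then keeps $p$ of the $n$ points of the Pareto Front (PF), as dispersed as possible. With two objectives the PF is totally ordered, and distances increase along this order. Dupin \cite{dupin} used this to solve Max-min, Max-Sum-min and Max-Sum-Neighbor $p$-dispersion by dynamic programming, for distances raised to any power $\alpha>0$. In a two-dimensional (2D) PF, these three variants depend only on consecutive selected points.

Does the order still help when all pairs count? The complexity of Max-Sum $p$-dispersion in a 2D PF is left open in \cite{dupin}, and Max-min-Sum $p$-dispersion is solved there only by enumeration. The same question arises for the Riesz energy, a diversity indicator which is the Max-Sum objective with a negative exponent. Its minimization was recently proven polynomial on a line \cite{emmLine} and $\NP$-hard in the plane \cite{emmPlane}. A Euclidean 2D PF lies between these two cases.

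This paper shows that the answer depends on one angle. Let $\Theta>0$ bound the angle between any two trade-off directions of the PF. For every rational $\alpha<3$ with $\alpha\neq1$, Max-Sum $p$-dispersion is polynomial when
\begin{equation}\label{threshold}
(2-\alpha)\cos^2\Theta\geqslant1,
\end{equation}
and $\NP$-hard otherwise, in the computational model of Section 2. For the inverse-square energy, the transition is at exactly $60^\circ$. In convex or concave PFs the angle plays no role: the problem is polynomial for $\alpha\leqslant 1$ and $\NP$-hard for $1<\alpha<3$. We also prove, for $\alpha=1$, that Max-min-Sum $p$-dispersion is $\NP$-hard with two objectives and that Max-Sum-min $p$-dispersion is $\NP$-hard with three. Two Max-Sum cases are not settled here: $\alpha\geqslant3$, and $\alpha=1$ in PFs that are neither convex nor concave.

Section 2 defines the problems, and Section 3 reviews related works. Section 4 gives two intermediate results. Section 5 presents the algorithm, and Sections 6 and 7 prove the matching hardness results. Sections 8 and 9 deal with the Max-min-Sum and Max-Sum-min variants. Section 10 discusses the results, and Section 11 concludes.

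\section{Problem statement}

We write $\iv ab=[a,b]\cap\mathbb Z$, and $\|\cdot\|$ is the Euclidean norm. A 2D PF is a set $E=\{x_1,\dots,x_n\}\subset\RR^2$, indexed so that the first coordinate strictly increases and the second strictly decreases. It is \emph{convex} (resp.\ \emph{concave}) if it lies on the graph of a convex (resp.\ concave) function.

\begin{definition}[Opening]
The opening $\omega(E)$ of a 2D PF is the largest angle between two vectors $x_j-x_i$ and $x_l-x_k$ with $i<j$ and $k<l$.
\end{definition}

We always have $\omega(E)<\pi/2$, and $\omega(E)=0$ for aligned points. For a fixed rational $\alpha$, let
\[
f(r)=r^\alpha/\alpha\quad\text{if }\alpha\neq0,\qquad f(r)=\ln r\quad\text{if }\alpha=0 .
\]
For a vector $z$, we abbreviate $f(\|z\|)$ as $f(z)$. A \emph{selection} is a set $S\subseteq E$ of size $p$, where $p\geqslant 2$ is part of the input. Max-Sum $p$-dispersion, denoted $p$-dispersion-MS, maximizes
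\begin{equation}
F(S)=\sum_{\{x,y\}\subseteq S}f(x-y).
\end{equation}
For $\alpha>0$, this is the problem of \cite{dupin}. For $\alpha=0$, it maximizes the product of the distances. For $\alpha=-s<0$, it minimizes the Riesz energy $\sum\|x-y\|^{-s}$.

The Max-min-Sum (MmS) and Max-Sum-min (MSm) variants \cite{erkut} are considered only for $\alpha=1$. They maximize respectively
\[
\min_{x\in S}\sum_{y\in S}\|x-y\|\qquad\text{and}\qquad\sum_{x\in S}\min_{y\in S\setminus\{x\}}\|x-y\| .
\]

Objective values are irrational in general, so we fix one model for both the positive and the negative results. The input consists of rational points, of $p$, and of an integer $\ell$ written in unary. To \emph{solve} the problem is to return a selection whose value is within $2^{-\ell}$ of the optimum.

Sections 6 to 8 reduce from the $\NP$-complete problem \textsc{Partition} \cite{gj}: given positive integers $b_1,\dots,b_N$ of sum $W$, is there $\sigma\in\{\pm1\}^N$ with $\sum\sigma_ib_i=0$? A quantity is called \emph{moderate} if it is at most $2^{q}$, with $q$ polynomial in the size of the instance. Constants in $O(\cdot)$ depend only on $\alpha$ and $\Theta$. The letter $\kappa$ denotes a sufficiently large integer constant, chosen after them.

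\section{Related works}

\subsection{Max-Sum dispersion and Riesz energy}

For $\alpha=1$, $p$-dispersion-MS is polynomial in 1D \cite{ravi}. Approximation schemes are known for distances of negative type \cite{cez}, which covers $0<\alpha\leqslant2$, and for all $\alpha\geqslant1$ in fixed dimension \cite{cem}. The case $\alpha=2$ is $\NP$-hard in $\RR^3$ \cite{cem}.

The closest works are due to Emmerich. In \cite{emmLine}, the Riesz energy is minimized on a line by a minimum cut, using submodularity on increasing index vectors. This extends by isometry to 2D PFs with the $\ell_1$ distance. Section 5 uses the same method; our contribution is to determine the Euclidean PFs to which it applies. In \cite{emmPlane}, the planar problem with $s=2$ is proven $\NP$-hard by a reduction from an Ising model. A similar result of Navarro and Emmerich for $s=1$ is reported in \cite{atta}. As in \cite{emmPlane}, we encode signs by nearby candidate points and cancel linear terms by small displacements. A 2D PF leaves no room for a planar layout, so the interactions have to be produced differently.

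\subsection{Other variants}

Max-min $p$-dispersion is $\NP$-hard in the plane \cite{wang} and for three objectives \cite{boehmer,dupin}. Planar $p$-dispersion-MSm is listed as open in \cite{dupin}. In a 2D PF, the Max-Sum-Neighbor objective of \cite{dupin} is the weight of a minimum spanning tree of $S$. Maximizing this weight in general is the Remote-MST problem \cite{hikt}, whose Euclidean case is listed in \cite{compendium} as not known to be $\NP$-complete.

\subsection{Summary of contributions}

Table \ref{tab} gathers our results for 2D PFs. To the best of our knowledge, no $p$-dispersion variant was known to be $\NP$-hard with two objectives.

\begin{table}[ht]
\caption{Results of this paper for Euclidean 2D PFs, with $\Theta>0$ fixed.}\label{tab}
\small
\begin{tabular}{|l|c|c|}
\hline
problem & convex or concave PF & PF with $\omega(E)\leqslant\Theta$\\
\hline
MS, $\alpha<1$ & polynomial & polynomial if (\ref{threshold}), else $\NP$-hard\\
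MS, $\alpha=1$ & polynomial & not settled here\\
MS, $1<\alpha<3$ & $\NP$-hard & $\NP$-hard\\
MmS, $\alpha=1$ & $\NP$-hard & $\NP$-hard\\
\hline
\end{tabular}
\end{table}

\section{Intermediate results}

The derivatives of order $k\in\{1,2,3\}$ of $z\mapsto f(z)$ are $O(\|z\|^{\alpha-k})$. The threshold comes from the second one.

\begin{lemma}\label{hessian}
Let $z\neq0$, and let $e,e'$ be unit vectors making signed angles $\theta,\theta'$ with $z$. Then
\begin{equation}\label{hess}
-\partial_e\partial_{e'}f(z)=\|z\|^{\alpha-2}\big((1-\alpha)\cos\theta\cos\theta'-\sin\theta\sin\theta'\big).
\end{equation}
In particular, $\partial_e^2f(z)=\|z\|^{\alpha-2}\big(1-(2-\alpha)\cos^2\theta\big)$.
\end{lemma}

\begin{proof}
The gradient is $\|z\|^{\alpha-2}z$. Hence the Hessian has eigenvalue $(\alpha-1)\|z\|^{\alpha-2}$ along $z$, and eigenvalue $\|z\|^{\alpha-2}$ in the orthogonal direction.
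\end{proof}

The next lemma allows us to describe reductions with real coordinates, in any orientation.

\begin{lemma}\label{round}
Let $\Theta'<\Theta\leqslant\pi/2$ be constants. Consider a list of points whose coordinates can be computed to any number of bits in polynomial time. Suppose that the coordinates and the inverse distances between distinct points are moderate. Suppose also that the directions from earlier to later distinct points lie in a fixed angular interval of length $\Theta'$. Repeated points are allowed if $\alpha>0$.

For any $\ell$ in unary, one can replace the list in polynomial time by a rational 2D PF of opening at most $\Theta$, changing the value of each selection by at most $2^{-\ell}$. If the interval is centered on the horizontal direction and the list lies on the graph of a concave function, the PF can be made convex, and it can be made concave.
\end{lemma}

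\begin{proof}
Spread the repeated points over very short pieces of the polygonal line through the list. In the concave case, subtract $\zeta x^2$ from the ordinate of each point $(x,y)$, for a very small $\zeta>0$. Any three consecutive points then turn in the same direction, by an angle with moderate inverse. Rotate the set so that the middle of the angular interval has direction $(1,-1)$. A reflection in that direction exchanges convex and concave PFs. Finally, round the coordinates. Each required property holds with a margin whose inverse is moderate, and the objective has a moderate Lipschitz constant near the list. Polynomially many bits therefore suffice at each step.
\end{proof}

\section{$p$-dispersion-MS is polynomial up to the threshold}

\begin{prop}\label{monge}
Let $E$ be a 2D PF. Suppose that $(2-\alpha)\cos^2\omega(E)\geqslant1$, or that $\alpha\leqslant1$ and $E$ is convex or concave. Then, for $i<i'<j<j'$,
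\begin{equation}\label{quad}
f(x_j-x_i)+f(x_{j'}-x_{i'})\geqslant f(x_{j'}-x_i)+f(x_j-x_{i'}).
\end{equation}
\end{prop}

\begin{proof}
Let $e=x_{i'}-x_i$, $e'=x_{j'}-x_j$ and $z(s,t)=(1-s)e+(x_j-x_{i'})+te'$. The left side of (\ref{quad}) minus its right side is the integral of $\partial_s\partial_tf(z(s,t))$ over $[0,1]^2$. The integrand is a positive multiple of (\ref{hess}), where $\theta,\theta'$ are the angles from $z$ to $e$ and $e'$.

The vector $z$ is a nonnegative combination of trade-off directions, so $|\theta|,|\theta'|\leqslant\omega(E)<\pi/2$. In the first case, $\tan\theta\tan\theta'\leqslant\tan^2\omega(E)\leqslant1-\alpha$. In the second case, the direction of $z$ lies between those of $e$ and $e'$, so $\tan\theta\tan\theta'\leqslant0\leqslant1-\alpha$. The integrand is nonnegative in both cases.
\end{proof}

For $\alpha=1$, (\ref{quad}) is the classical inequality between the diagonals and two opposite sides of a convex quadrilateral.

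\begin{theorem}\label{thPoly}
Under either hypothesis of Proposition \ref{monge}, $p$-dispersion-MS is solvable in polynomial time. Given the values $f(x_j-x_i)$, an exactly optimal selection is found with $O(p^3n^3)$ arithmetic operations.
\end{theorem}

\begin{proof}
Write the $k$-th selected index as $k+y_k$, so that $0\leqslant y_1\leqslant\dots\leqslant y_p\leqslant n-p$. For $a\in\iv1{n-p}$, let $X_{k,a}\in\{0,1\}$ indicate that $y_k\geqslant a$. Selections correspond to the binary vectors with $X_{k,a}\leqslant X_{k,a-1}$ and $X_{k,a}\leqslant X_{k+1,a}$.

Fix $k<l$, and let $g(a,b)=f(x_{l+b}-x_{k+a})$ for $a\leqslant b$. Telescoping gives
\begin{align*}
g(y_k,y_l)={}&g(0,0)+\sum_b\big(g(0,b)-g(0,b-1)\big)X_{l,b}\\
&+\sum_a\big(g(a,a)-g(a-1,a)\big)X_{k,a}+\sum_{a<b}c_{ab}X_{k,a}X_{l,b},
\end{align*}
where $c_{ab}=g(a,b)-g(a-1,b)-g(a,b-1)+g(a-1,b-1)$. By (\ref{quad}), $c_{ab}\geqslant0$.

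As $-XX'=X(1-X')-X$, the function $-F$ is an affine function plus a nonnegative combination of terms $X(1-X')$. Up to a constant, this is the capacity of a cut in a network with $p(n-p)+2$ nodes \cite{picard}. The constraints are arcs of infinite capacity. A minimum cut is found in cubic time. In the bit model, we round each finite capacity to a nonnegative rational, with $\ell+O(\log n)$ bits after the point.
\end{proof}

\section{$p$-dispersion-MS is $\NP$-hard beyond the threshold for $\alpha<1$}

In this section, $\alpha<1$ and $(2-\alpha)\cos^2\Theta<1$. A sign $\sigma_i$ is encoded by two close points on a horizontal line. To obtain the objective $-(\sum\sigma_ib_i)^2$, all pairs of signs must interact with the same strength, although interactions decay with distance. By Lemma \ref{hessian}, the interaction vanishes at the angle $\theta^*\in(0,\Theta)$ defined by $(2-\alpha)\cos^2\theta^*=1$. We compensate each short distance by an angle very close to $\theta^*$.

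We may assume that $N=2^h$ with $h\geqslant1$. Indeed, the answer to \textsc{Partition} is unchanged by adding pairs $W+1,W+1$ and possibly one triple $W+1,W+1,2W+2$. From now on, $W$ is the sum after this padding.

Fix a rational $c\in(0,1)$ with $(2-\alpha)\cos^2\Theta<1-c$, and set
\[
D_l=W^{-\kappa^l}\quad(l\in\iv1{h+1}),\qquad\rho=D_h^{\kappa N^2},\qquad\varepsilon=\rho D_h,\qquad t_i=\varepsilon b_i .
\]
The inverses of these numbers are moderate, because $\kappa^h=N^{\log_2\kappa}$. Note that $\rho\leqslant D_{h+1}$ and $t_i\leqslant\rho W^{1-\kappa}\leqslant\rho/4$.

Let $e=(1,0)$. For $l\in\iv1h$, let $v_l$ be the vector of length $D_l$ whose polar angle $\theta_l\in(0,\pi/2)$ satisfies $(2-\alpha)\cos^2\theta_l=1-cD_l^{2-\alpha}$. Lemma \ref{hessian} gives
\begin{equation}\label{same}
\partial_e^2f(v_l)=c\qquad\text{for all }l\in\iv1h .
\end{equation}
Let $y_1,\dots,y_N$ be the $2^h$ subset sums of $v_1,\dots,v_h$. They are the leaves of a binary tree, in which the two children of a node of level $l$ differ by $v_l$. Gadget $i$ consists of
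\begin{itemize}
\item two \emph{switch points} $y_i\pm t_ie$;
\item two \emph{guards} $y_i-\rho e$ and $y_i+(\rho+\Delta_i)e$, where $|\Delta_i|\leqslant\rho/4$ is chosen below.
\end{itemize}
We take $p=3N$. A selection is \emph{standard} if it contains all the guards and one switch point $y_i+\sigma_it_ie$ of each gadget. It is then denoted $S(\sigma)$.

\begin{prop}\label{standard}
A non-standard selection is at least $\varepsilon^2$ below the optimum.
\end{prop}

\begin{proof}
We show a loss of at least a constant times $\rho^\alpha$, which exceeds $\varepsilon^2$.

Suppose that $\alpha<0$, so that all terms of $F$ are negative. A non-standard selection contains both switch points of some gadget, so its value is at most $f(2\rho W^{1-\kappa})$. A standard selection has value at least $5N^2f(\rho/2)$. For large $\kappa$, the first number is less than twice the second.

Now let $0\leqslant\alpha<1$, and let $m_i$ be the number of points selected in gadget $i$. Suppose first that some $m_i$ differs from $3$. If $\alpha=0$, then
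\[
F(S)=\sum_i\binom{m_i}2\ln\rho+O\big(N^2\ln(1/D_h)\big).
\]
The integer $\sum\binom{m_i}2$ is minimal only when all $m_i$ equal $3$. As $\ln(1/\rho)=\kappa N^2\ln(1/D_h)$, the loss is at least $1$.

If $\alpha>0$, take a node closest to the root whose two children hold different numbers $m'>m''$ of selected points. Let $l$ be its level. The node holds $3\cdot2^{h-l+1}$ selected points, so $m'\geqslant m''+2$ and the second child has an unselected point. Move one selected point of the first child there. The gain is at least
\[
(m'-1-m'')D_l^\alpha/\alpha-O(N)\big(D_{l+1}^\alpha+D_l^{\alpha-1}D_{l+1}+D_{l-1}^{\alpha-1}D_l\big).
\]
The three error terms come from pairs within one child, pairs across the two children, and pairs with a point outside the node. The last one is absent for $l=1$. For large $\kappa$, the gain is at least $D_l^\alpha/2$.

Suppose finally that all $m_i$ equal $3$ and that a guard is missing. Select it instead of the switch point on its side. The distance to the other switch point increases, and the distance to the other guard increases from at most $3\rho/2$ to at least $7\rho/4$. This gains a constant times $\rho^\alpha$. The other terms change by $O(ND_h^{\alpha-1}\rho)$, which is negligible in comparison.
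\end{proof}

\begin{prop}\label{value}
One can compute the shifts $\Delta_i$ so that, for some number $F_0$ and all $\sigma$,
\[
\Big|F(S(\sigma))-F_0+\frac{c\varepsilon^2}2\Big(\sum_i\sigma_ib_i\Big)^2\Big|\leqslant\frac{c\varepsilon^2}{10}.
\]
\end{prop}

\begin{proof}
Each term of $F$ depends on at most two signs. Hence $F(S(\sigma))$ is exactly a constant plus $\sum_iH_i\sigma_i+\sum_{i<j}J_{ij}\sigma_i\sigma_j$, where
\[
J_{ij}=-\frac14\int_{-t_i}^{t_i}\int_{-t_j}^{t_j}\partial_e^2f\big(y_j-y_i+(s'-s)e\big)\,ds'\,ds .
\]
If the leaves $i,j$ separate at level $l$, the argument is $\pm v_l+O(D_{l+1})$. By (\ref{same}), the integrand is $c+O(D_l^{\alpha-3}D_{l+1})=c+O(W^{-\kappa})$. Therefore
\[
\sum_{i<j}\big|J_{ij}+c\varepsilon^2b_ib_j\big|=O(\varepsilon^2W^{2-\kappa}).
\]

It remains to cancel the linear terms. Write $H_i=G_i(\Delta_i)+K_i(\Delta)$, where $K_i$ comes from the other gadgets and
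\[
G_i(\delta)=\tfrac12\big(f(\rho+t_i)-f(\rho-t_i)+f(\rho+\delta-t_i)-f(\rho+\delta+t_i)\big)
\]
comes from the guards of gadget $i$. We have $G_i(0)=0$. Since $f''(r)=(\alpha-1)r^{\alpha-2}<0$, the derivative $G_i'$ is at least a positive constant times $t_i\rho^{\alpha-2}$ on $[-\rho/4,\rho/4]$. Moreover, $K_i(0)=O(Nt_iD_h^{\alpha-1})$. The equation $G_i(\Delta_i)=-K_i(0)$ thus has a solution
\[
\Delta_i=O\big(ND_h^{\alpha-1}\rho^{2-\alpha}\big)
\]
in this interval, which is found by bisection. With these shifts,
\[
|H_i|=|K_i(\Delta)-K_i(0)|=O\big(Nt_iD_h^{\alpha-2}\max_j|\Delta_j|\big).
\]
Hence $\sum_i|H_i|=O(\varepsilon^2N^2WD_h^{2\alpha-4}\rho^{1-\alpha})$. For large $\kappa$, both error sums are less than $c\varepsilon^2/20$.
\end{proof}

\begin{theorem}\label{thLow}
Let $\alpha<1$ be rational, and let $\Theta\in(0,\pi/2]$ satisfy $(2-\alpha)\cos^2\Theta<1$. Then $p$-dispersion-MS is $\NP$-hard in 2D PFs of opening at most $\Theta$.
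\end{theorem}

\begin{proof}
List the points from left to right. Within a gadget, directions have polar angle $0$. Between gadgets, they have angle $\theta_l+O(D_{l+1}/D_l)$. By the choice of $c$, all these angles lie in $[0,\Theta']$ for a constant $\Theta'<\Theta$, so Lemma \ref{round} applies. By Propositions \ref{standard} and \ref{value}, any selection within $c\varepsilon^2/4$ of the optimum is standard and minimizes $(\sum\sigma_ib_i)^2$. This decides \textsc{Partition}.
\end{proof}

\section{$p$-dispersion-MS is $\NP$-hard for $1<\alpha<3$}

For $\alpha>1$, no angle cancels the interaction of two parallel switches. We first prove hardness for an auxiliary problem on a line, where the cancellation is obtained with blocks of signs. We then bend the line slightly into a PF.

Let $\beta=2-\alpha\in(-1,1)$, and write $(1-y)^{-\beta}=\sum_kc_ky^k$. For an integer $M\geqslant2$ and $j\in\iv1M$, we have
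\begin{equation}\label{binom}
|c_k|\leqslant1,\qquad\sum_{k<j}c_k=\prod_{i=1}^{j-1}\Big(1+\frac\beta i\Big)\geqslant\frac{1+\beta}M,\qquad|c_M|\geqslant\frac{|\beta|(1+\beta)}{M^2}.
\end{equation}
Let $Q=M^\kappa$. For $i\in\iv0M$, let $z_i=Q^i$ and $u_i=\prod_{l\neq i}(z_l-z_i)^{-1}$. By the mean value theorem for divided differences, every smooth function $g$ satisfies
\begin{equation}\label{divided}
\sum_iu_ig(z_i)=(-1)^Mg^{(M)}(\zeta)/M!\qquad\text{for some }\zeta\in[z_0,z_M].
\end{equation}
In particular, this sum vanishes for polynomials of degree less than $M$. The next proposition shows that the signs of the $u_i$ are locked together.

\begin{prop}\label{rigid}
Changing the signs of a nonempty proper subset of the $u_i$ increases $\sum_{i<l}u_iu_l|z_i-z_l|^{-\beta}$ by at least $\mu=\frac{1+\beta}M\min_ju_j^2z_j^{-\beta}$.
\end{prop}

\begin{proof}
Let $I$ be the set of changed indexes. Replacing $I$ by its complement if necessary, assume that $j=\min I\geqslant1$. The increase is $-2Z$, where
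\[
Z=\sum_{l\in I}u_lG_l+\sum_{l\in I,\ i\notin I,\ i>j}u_iu_l|z_i-z_l|^{-\beta},\qquad G_l=\sum_{i<j}u_i(z_l-z_i)^{-\beta}.
\]
We have $Q^{-e_i}\leqslant|u_i|\leqslant2Q^{-e_i}$ with $e_i=i^2+\sum_{l>i}l$. As $e_{i+1}-e_i=i$, it follows for $i<j<l$ that
\begin{equation}\label{decay}
|u_l|\leqslant2|u_j|Q^{-(l-j)j},\qquad|u_i|\leqslant2|u_j|Q^{(j-i)(j-1)}.
\end{equation}
Let $m_k=\sum_{i<j}u_iz_i^k$. For $k<j$, (\ref{divided}) and (\ref{decay}) give
\[
m_k=-\sum_{l\geqslant j}u_lz_l^k=-u_jz_j^k\big(1+O(1/Q)\big).
\]
For $k\geqslant j$, (\ref{decay}) gives $m_k=O(|u_j|z_j^kQ^{j-1-k})$. Since $G_l=z_l^{-\beta}\sum_kc_km_kz_l^{-k}$, we obtain
\[
G_j=-u_jz_j^{-\beta}\Big(\sum_{k<j}c_k+O(M/Q)\Big),\qquad G_l=O\big(|u_j|z_l^{-\beta}\big)\quad\text{for }l>j.
\]
Apart from $u_jG_j$, each of the $O(M^2)$ terms of $Z$ is $O(|u_j||u_l|z_l^{-\beta})$ for some $l>j$. By (\ref{decay}), this is $O(u_j^2z_j^{-\beta}Q^{-1-\beta})$. With (\ref{binom}) and $\kappa$ large, we get $Z\leqslant-\frac{1+\beta}{2M}u_j^2z_j^{-\beta}$.
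\end{proof}

Given real numbers $\xi_1,\dots,\xi_{2m}$, a vector $\chi\in\{\pm1\}^{2m}$ is \emph{balanced} if its sum is zero. Let
\[
B(\chi)=\sum_{i<j}\chi_i\chi_j|\xi_i-\xi_j|^\alpha .
\]

\begin{prop}\label{line}
Let $1<\alpha<3$. From an instance of \textsc{Partition}, one can compute distinct $\xi_1,\dots,\xi_{2m}$ and $\gamma>0$ such that any balanced $\chi$ within $\gamma$ of the maximum of $B$ over balanced vectors reveals the answer. The numbers $|\xi_i|$, $1/|\xi_i-\xi_j|$ and $1/\gamma$ are moderate, and the $\xi_i$ are computable to any number of bits in polynomial time.
\end{prop}

\begin{proof}
If $\alpha=2$, then $B(\chi)=-(\sum\chi_i\xi_i)^2$ for balanced $\chi$. Take the $2N$ integers $4^iW\pm b_i$ and $\gamma=1/2$. A signed sum of these integers vanishes exactly when each pair has opposite signs and the resulting signs solve \textsc{Partition}. We now assume $\beta\neq0$.

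\smallskip
\emph{Step 1: sites and charges.} Let $M=2N+2$ and $U=1+\sum|u_i|$. We choose a large moderate integer $L\geqslant Q^M$, and then a much larger moderate integer $R$. The notation $O_L(\cdot)$ hides a moderate factor that may depend on $L$ but not on $R$. Let $\eta=R^{-N-1}$. For $j\in\iv1N$, (\ref{divided}) gives
\[
V_j:=\sum_iu_i(L^j+z_i)^{-\beta}=c_M\zeta_j^{-\beta-M}\qquad\text{with }\zeta_j\in[L^j,2L^j].
\]
Set $A_j=b_j/V_j$, so that $|A_j|\geqslant1$. Set $u_{j0}=u_0+\eta V_jR^{j\beta}$, which is $u_0+O(1/R)$, and $u_{ji}=u_i$ for $i\geqslant1$. Block $j$ has $M+1$ sites $s_{ji}$, with nonzero charges $w_{ji}$:
\[
s_{ji}=\frac{R^j}{L^j+z_i},\qquad w_{ji}=A_ju_{ji}(L^j+z_i)^{-\beta}.
\]
This is the Kelvin transform of potential theory \cite{landkof}. The total charge of block $j$ is $b_j+O_L(1/R)$, and the earlier blocks lie in $(0,R^{j-1}]$.

\smallskip
\emph{Step 2: energy of the charges.} Give each site $s$ a sign $\sigma_s$, and let
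\[
H(\sigma)=\sum_{s<s'}\sigma_s\sigma_{s'}w_sw_{s'}|s-s'|^{-\beta}=\sum_j(I_j+C_j).
\]
Here $I_j$ collects the pairs inside block $j$, and $C_j$ the pairs between block $j$ and earlier blocks. Direct substitution gives
\[
I_j=A_j^2R^{-j\beta}\sum_{i<l}\sigma_{ji}\sigma_{jl}u_{ji}u_{jl}|z_i-z_l|^{-\beta}.
\]
Likewise, $C_j=\sum\sigma_sw_s\varphi_j(s)$, summed over the sites of earlier blocks, where
\[
\varphi_j(x)=A_jR^{-j\beta}\sum_i\sigma_{ji}u_{ji}\Big(1-\frac{x(L^j+z_i)}{R^j}\Big)^{-\beta}.
\]
Call a block \emph{aligned} if all its sites have the same sign.

Suppose that block $j$ is not aligned. By Proposition \ref{rigid}, for large $R$, $I_j$ exceeds its aligned value by at least $A_j^2R^{-j\beta}\mu/2$. On the earlier blocks, $|\varphi_j|\leqslant2U|A_j|R^{-j\beta}$. For $k<j$ we have $|A_k|\leqslant W(2/L)^{M-1}|A_j|$, so the absolute charges of the earlier blocks add up to at most
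\[
2NUL^N\,W(2/L)^{M-1}|A_j| .
\]
As $M-1>N$, we can choose $L$ such that $|C_j|\leqslant A_j^2R^{-j\beta}\mu/4$. Thus $I_j+C_j$ exceeds the aligned value of $I_j$ by at least $\mu R^{-N}/4=\mu R\eta/4$.

Suppose that block $j$ is aligned, with sign $\sigma_j$. Expand $\varphi_j$ in powers of $x$. By (\ref{divided}), the numbers $u_i$ contribute nothing in degrees less than $M$. For $0<x\leqslant R^{j-1}$, their contribution is therefore $O_L(R^{N-M})=O_L(\eta/R)$. Adding the perturbation of $u_0$, we get
\[
\varphi_j(x)=\sigma_j\eta b_j+O_L(\eta/R).
\]
In particular $C_j=O_L(\eta)$, whatever the signs in the earlier blocks.

Consequently, there is a number $H_0$ such that
\[
H(\sigma)=H_0+\frac\eta2\Big(\sum_j\sigma_jb_j\Big)^2+O_L(\eta/R)
\]
if all blocks are aligned, and $H(\sigma)\geqslant H_0+\mu R\eta/4-O_L(\eta)$ otherwise. For large $R$, any $\sigma$ within $\eta/4$ of the minimum of $H$ has all blocks aligned and minimizes $(\sum\sigma_jb_j)^2$.

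\smallskip
\emph{Step 3: from charges to points.} There are $m=N(M+1)$ sites. The numbers $\xi_i$ are the $2m$ points $s\pm\varepsilon w_s$, where $1/\varepsilon$ is moderate and chosen last. For a balanced $\chi$, let $q_s\in\{0,\pm2\}$ be the sum of the two signs at site $s$. Up to $\varepsilon$ times a moderate factor, $B(\chi)$ equals
\[
B_0(q)=\sum_{s<s'}q_sq_{s'}|s-s'|^\alpha .
\]

We claim that $B_0(q)\leqslant-1$ if $q\neq0$. Let $j$ be the last block on which $q$ does not vanish. Divide all positions by $R^j$, and move the earlier blocks to $0$. This move changes $B_0(q)/R^{j\alpha}$ by $O(m^2/R)$. We split the support into two groups with opposite nonzero sums.
\begin{itemize}
\item If $q$ has nonzero sum on block $j$, the groups are this block and the point $0$.
\item Otherwise, the point $0$ carries a zero sum and contributes nothing. Let $l$ be the last index with $q_{s_{jl}}\neq0$. The groups are $\{s_{jl}\}$ and $\{s_{ji}:i<l\}$.
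\end{itemize}
The groups are at a distance $D\geqslant1/(4L^{2N})$. Their diameters are at most $\delta D$, with $\delta=O(Q^M/L)$ in the first case and $\delta=O(1/Q)$ in the second. Hence
\[
B_0(q)/R^{j\alpha}\leqslant-\big(4-O(m^2\delta)\big)D^\alpha+O(m^2/R).
\]
This proves the claim for large $\kappa$, $L$ and $R$.

For small $\varepsilon$, nearly optimal vectors $\chi$ therefore have $q=0$. Let $\sigma_s$ be the sign of $s+\varepsilon w_s$. Up to $\varepsilon^3$ times a moderate factor, Taylor's formula gives
\[
B(\chi)=-\sum_s|2\varepsilon w_s|^\alpha-4\alpha(\alpha-1)\varepsilon^2H(\sigma).
\]
By Step 2, we can take $\gamma=\alpha(\alpha-1)\varepsilon^2\eta/2$.
\end{proof}

\begin{theorem}\label{thHigh}
Let $1<\alpha<3$ be rational and $\Theta\in(0,\pi/2]$. Then $p$-dispersion-MS is $\NP$-hard in convex 2D PFs of opening at most $\Theta$, and also in concave ones.
\end{theorem}

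\begin{proof}
Take the instance of Proposition \ref{line}, rescaled so that all $\xi_i$ lie in $[0,1]$. Fix a rational $a>0$ with $2\arctan a<\Theta$ and $f(2)>2f(\sqrt{1+a^2})$; this is possible as $\alpha>1$. Place $T=\kappa m$ copies of each of the points $Y_\pm=(\pm1,-a)$, and let $g(z)=f(z-Y_+)+f(z-Y_-)$. This function is convex and even in the abscissa. Near the origin, it is smooth and its vertical derivative is at least a positive constant.

Let $1/\lambda$ be a large moderate integer. For $x\in[0,\lambda]$, define $y(x)$ as the solution near $0$ of
\begin{equation}\label{level}
T\,g(x,y)+\frac12\sum_jf(|x-\lambda\xi_j|)=T\,g(0,0).
\end{equation}
It can be computed by bisection. The left side is convex in $(x,y)$ and locally increasing in $y$, so $y(x)$ is concave. Implicit differentiation gives $y'(x)=O(\lambda^\nu)$, with $\nu=\min(1,\alpha-1)$. We add the $2m$ \emph{central} points $P_i=(\lambda\xi_i,y(\lambda\xi_i))$ and take $p=2T+m$. All points lie on the graph of a concave function whose slopes are at most $a+O(\lambda)$ in absolute value, so Lemma \ref{round} applies.

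If a copy of $Y_\pm$ is not selected, exchange it with a selected central point. At most $m$ points are unselected, so the gain is at least
\[
(T-m)f(2)-2Tf(\sqrt{1+a^2})-O(T\lambda)\geqslant1 .
\]
A nearly optimal selection thus contains all the copies and exactly $m$ central points. Let $\chi_i=1$ if $P_i$ is selected and $\chi_i=-1$ otherwise; this vector is balanced. With $f_{ij}=f(P_i-P_j)$, the value of the selection is a constant plus
\[
\frac12\sum_i\chi_i\Big(Tg(P_i)+\frac12\sum_jf_{ij}\Big)+\frac14\sum_{i<j}\chi_i\chi_jf_{ij}.
\]
We have $f_{ij}=f(\lambda|\xi_i-\xi_j|)+O(\lambda^{\alpha+2\nu})$. By (\ref{level}) and $\sum\chi_i=0$, the displayed expression is
\[
\frac{\lambda^\alpha}{4\alpha}\big(B(\chi)+O(m^2\lambda^{2\nu})\big).
\]
For small $\lambda$, the error is negligible compared with $\gamma$, and Proposition \ref{line} concludes.
\end{proof}

Theorems \ref{thPoly}, \ref{thLow} and \ref{thHigh} give the announced dichotomy.

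\begin{coro}[Angle threshold]\label{dicho}
Fix a rational $\alpha<3$ with $\alpha\neq1$, and fix $\Theta\in(0,\pi/2]$. In 2D PFs of opening at most $\Theta$, $p$-dispersion-MS is polynomial if $(2-\alpha)\cos^2\Theta\geqslant1$ and $\NP$-hard otherwise.
\end{coro}

\section{$p$-dispersion-MmS is $\NP$-hard in a 2D PF}

\begin{theorem}\label{thMmS}
Let $\alpha=1$ and $\Theta\in(0,\pi/2]$. Then $p$-dispersion-MmS is $\NP$-hard in convex 2D PFs of opening at most $\Theta$, and also in concave ones.
\end{theorem}

\begin{proof}
For a point $Z$, let $Z'$ be its mirror image in the vertical axis, and let $g_Z(x)=\|x-Z\|+\|x-Z'\|$. We first fix four points, independently of the instance:
\[
P=(0,h),\qquad B=(1,0),\qquad A=(2,-a),\qquad Y=(1+L,-aL).
\]
Choose a rational $a>0$ with $2\arctan a<\Theta$. At the origin, $g_B(0)=g_B(B)<g_B(A)$ and $g_A(0)<g_A(B)$. For a small $\lambda\in(0,1]$, the function $\psi=\lambda g_A+g_B$ is therefore smaller at $0$ than at $A$ and $B$. For a small rational $h\in(0,a)$, we still have
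\[
\delta:=\min(\psi(A),\psi(B))-\psi(P)>0 .
\]
For large $L$, we have $\psi(Y)\geqslant\psi(P)+\delta$. We also have $g_Y(P)>g_Y(B)$, because the difference tends to $2ha/\sqrt{1+a^2}$.

Let $\beta_1=g_B(A)-g_B(B)$ and $\beta_2=g_Y(B)-g_Y(A)$. Both are positive by the triangle inequality, as $A$ lies on the segment $BY$. The function $\varphi_0=\beta_2g_B+\beta_1g_Y$ takes equal values at $A$ and $B$, and a larger value at $P$. It is strictly convex on the line $BA$, so it is also larger at $Y$.

The number $\beta_2$ is a nonconstant analytic function of $L$. Take $L$ rational and close enough to a large value for which $\beta_1/\beta_2$ is irrational. Then there is a constant $C$ such that any $C$ consecutive multiples of $\beta_1$ are $\delta/8$-dense modulo $\beta_2$.

Now let $a_1,\dots,a_{2N}$ be the integers $4^iW\pm b_i$, multiplied by $2N$ and shifted to have sum zero. As in the case $\alpha=2$ of Proposition \ref{line}, some $N$ of them have sum zero exactly when \textsc{Partition} has a solution. The instance consists of
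\begin{itemize}
\item the $2N$ \emph{items} $(\varepsilon a_i,h)$, where $1/\varepsilon$ is a large moderate integer;
\item $N+1$ copies of $A$ and of $A'$, $n_B$ copies of $B$ and of $B'$, and $n_Y$ copies of $Y$ and of $Y'$.
\end{itemize}
These points satisfy the concave case of Lemma \ref{round}. We take $p=n-N$. Let
\[
\varphi(x)=(N+1)g_A(x)+n_Bg_B(x)+n_Yg_Y(x)+N\|x-P\| .
\]
Then $\varphi(A)-\varphi(B)=n_B\beta_1-n_Y\beta_2+O(N)$, where the last term does not depend on $n_B,n_Y$. We can thus find $n_B\in\iv{\kappa N}{\kappa N+C}$ and $n_Y\geqslant 1$ with $|\varphi(A)-\varphi(B)|\leqslant\delta/8$. At the four fixed points, $\varphi=(n_B/\beta_2)\varphi_0+O(N)$. Hence $\varphi(P)$ and $\varphi(Y)$ exceed both $\varphi(A)$ and $\varphi(B)$ by at least $1$.

Suppose that only items are discarded, and let $t$ be the sum of the selected $a_i$. The minimum in the objective is attained at $A$, $A'$, $B$ or $B'$. By Taylor's formula and symmetry, it equals
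\begin{equation}\label{star}
\min_{Z\in\{A,B\}}\big(\varphi(Z)-c_Z\varepsilon|t|\big)+O\Big(\varepsilon^2\sum a_i^2\Big),
\end{equation}
where $c_Z>0$ is the abscissa of $Z$ divided by $\|Z-P\|$.

Any selection $S$ contains copies of $A,A',B,B'$. Its value is at most the weighted average of the four corresponding sums of distances, which is $\sum_{y\in S}\psi(y)/(2+2\lambda)$. If a point other than an item is discarded, this average is at most
\[
\max(\varphi(A),\varphi(B))-\delta/4+O\Big(\varepsilon\sum|a_i|\Big).
\]
For small $\varepsilon$, this is below (\ref{star}) by at least $\delta/16$. A nearly optimal selection therefore discards only items and minimizes $|t|$.
\end{proof}

\section{$p$-dispersion-MSm is $\NP$-hard in a 3D PF}

The last result shows that the algorithms of \cite{dupin} for the Max-Sum-min and Max-Sum-Neighbor variants do not extend to three objectives, unless $\mathcal P=\NP$. The reduction uses monotone offsets in a grid, an idea taken from Marx and Sidiropoulos \cite{marx}.

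\begin{theorem}\label{thMSm}
For $\alpha=1$, $p$-dispersion-MSm and Remote-MST are strongly $\NP$-hard in the Euclidean plane and in 3D PFs.
\end{theorem}

\begin{proof}
We reduce from \textsc{Monotone 3SAT} \cite{gj}, where each clause has at most three literals, all positive or all negative. Number the positive clauses first. Take the grid $\iv1K^2$, where $K$ is even and exceeds twice the number of clauses and twice the number of variables. Row $2c$ represents clause $c$, and column $2v$ represents variable $v$.

At node $(i,j)$, place the points $(i+ax,j+ay)$, where $a=1/(\kappa K^2)$ and the offsets $(x,y)$ are as follows.
\begin{itemize}
\item $x\in\iv1k$ in the row of a clause with $k$ literals, and $x=0$ in other rows.
\item $y\in\{0,1\}$ in the column of a variable, and $y=0$ in other columns.
\item At the $r$-th literal of a clause from the left, $x=r$ is allowed only if the truth value $y$ satisfies that literal.
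\end{itemize}
Let $p=K^2$.

Suppose that a selection misses a node. The grid has a Hamiltonian cycle, which the occupied nodes cut into arcs of total length $K^2$. One arc has length at least $2$. Dropping it shows that a spanning tree has weight at most $K^2-2+O(aK^2)$. Moreover, some node is occupied several times, and the points of such nodes have neighbors at distance $O(a)$. Charging each other point to the arc that follows it, the MSm value is at most $K^2-1+O(aK^2)$.

Now take one point per node. The \emph{slack} of a horizontal grid edge is the increase of $x$ from left to right. That of a vertical edge is the increase of $y$ upwards. An edge of slack $s$ has length between $1+as$ and $1+as+O(a^2)$. Nearest neighbors and minimum spanning trees use only grid edges.

The edges of slack at most $0$ form a connected spanning subgraph. Indeed, column $1$ and the rows without clauses have zero slacks, and the two vertical edges at a node of a clause row cannot both have positive slack. Hence, if some slack is negative, the MSm value is at most $K^2-a/2$ and the tree weight is at most $K^2-1-a/2$. If no slack is negative, they are at least $K^2$ and $K^2-1$.

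It remains to show that all slacks can be nonnegative exactly when the formula is satisfiable. Given a satisfying assignment, keep $y$ constant in each column and equal to the truth value. Keep $x$ constant in each clause row and equal to the rank of a true literal. All slacks are then zero.

Conversely, suppose that $x$ is nondecreasing along rows and $y$ along columns. In a clause row, $x=r$ holds at the $r$-th literal for some $r$; otherwise, by induction, $x>r$ at each of them, which is impossible for $r=k$. So each clause has a literal satisfied by its local value $y$. Set a variable to true if $y=1$ in the row of some positive clause. Then $y=1$ in all rows of negative clauses for that variable, so every locally satisfied literal is true.

The coordinates and the gap have polynomially bounded numerators and denominators. Finally, the orthonormal vectors $(2,1,-2)/3$ and $(2,-2,1)/3$ embed the instance in the plane with normal $(1,2,2)$, where no point dominates another.
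\end{proof}

\section{Discussions}

\subsection{Bounded trade-offs}

The hypotheses of Theorem \ref{thPoly} can be checked on the $n-1$ consecutive slopes of a sorted PF. Suppose that all trade-off rates lie in $[1/r,r]$. Then $\tan\omega(E)\leqslant(r-1/r)/2$, and for $\alpha<1$ the theorem applies whenever
\[
r\leqslant\sqrt{1-\alpha}+\sqrt{2-\alpha}.
\]
The critical angle is $45^\circ$ for the product of distances and $60^\circ$ for the Riesz energy with $s=2$, corresponding to $r=1+\sqrt2$ and $r=2+\sqrt3$. For $s=1$, it is $\arctan\sqrt2$, the classical magic angle at which the interaction of two parallel dipoles vanishes. A user who is free to choose the Riesz exponent can make Theorem \ref{thPoly} applicable to any given PF, by taking $s>0$ with $s\geqslant\tan^2\omega(E)-1$.

\subsection{Limits of the reductions}

Theorems \ref{thLow}, \ref{thHigh} and \ref{thMmS} use exponentially small gaps. They do not prove strong $\NP$-hardness, and they do not exclude fully polynomial approximation schemes.

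Both Max-Sum reductions fail at $\alpha=1$, where $f''=0$. The guards of Section 6 can then no longer cancel the linear terms, and the energy $H$ disappears from Step 3 of Proposition \ref{line}. The restriction $\alpha<3$ is the condition $1+\beta>0$ in Proposition \ref{rigid}.

\section{Conclusion and perspectives}

Unless $\mathcal P=\NP$, the total order of a 2D PF is not enough to make dispersion tractable once all pairs of points count. For Euclidean Max-Sum $p$-dispersion with a rational exponent $\alpha<3$, $\alpha\neq1$, the tractable bounds on the opening are exactly those with $(2-\alpha)\cos^2\Theta\geqslant1$. In convex or concave PFs, the boundary within $\alpha<3$ is the exponent $1$. With the plain Euclidean distance, Max-min-Sum $p$-dispersion is $\NP$-hard for two objectives, and Max-Sum-min $p$-dispersion becomes $\NP$-hard for three.

Natural continuations are the exponents $\alpha\geqslant3$, strong $\NP$-hardness in a 2D PF, and the thresholds for other Minkowski distances. On the practical side, the network of Theorem \ref{thPoly} is very regular, and exploiting this could make exact selection usable for the large archives of meta-heuristics.

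\end{document}
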